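# A Short Convergence Proof for On-Line Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of Bertsekas' convergence theorem for on-line policy iteration (PI) in finite-state discounted dynamic programming. The theorem states that the algorithm changes its policy finitely many times, that the final policy is locally optimal over the set of states visited infinitely often, and that this set is invariant under the final policy. The first two assertions follow from the signs of the terms in one telescoping sum. The third follows by adding the probabilities of disjoint events. The proof starts from the definition of the cost and uses no contraction mappings, value iteration, optimality equation, or recurrence theory.

## 1. On-Line Policy Iteration Without Fixed Point Theory

We consider the on-line PI algorithm of Bertsekas [Ber21], which improves a policy only at the state that the system currently occupies. Its main convergence theorem is Prop. 2.2 of [Ber21]. The proof given there is brief, but it depends on three separate results:

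(a) A cost improvement property, derived from the monotonicity of the Bellman operators and the convergence of value iteration, which in turn comes from their contraction property.

(b) An optimality criterion, derived from the theorem that the optimal cost function is the unique solution of Bellman's equation.

(c) A recurrence property, used without proof: a transition of positive probability that is attempted infinitely often also occurs infinitely often.

We replace (a) and (b), together with the theory behind them, by a single identity, and (c) by a single inequality. Each is proved in a few lines. The algorithm, the assumptions, and the conclusions are those of [Ber21].

Later work has dealt with related algorithms. Chang [Cha21] restates the theorem and develops a policy switching variant, quoting the standard results on policy improvement. He treats a rolling horizon version in [Cha22]. Li, Chen, Li, Fan, and Bertsekas [LCL26] study deterministic finite horizon problems. The original proof is the simplest earlier proof of the theorem that we know.

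Both of our tools are classical. The identity is the performance difference lemma; see Kakade and Langford [KaL02], Lemma 6.1. The underlying calculation goes back to Howard [How60], and Cao [Cao07] develops PI from formulas of this kind. The inequality is a standard first-passage estimate, which yields one half of Lévy's conditional Borel–Cantelli lemma; see Chen [Che78] for an elementary treatment of that lemma. Property (c) is also part of de Alfaro's theorem on end components [deA97]. Our contribution is only the reduction of the convergence theorem to these two calculations. None of the cited results is assumed below.

The system has states $1,\ldots,n$. At state $x$, a control $u$ is chosen from a nonempty finite set $U(x)$. With probability $p_{xy}(u)$, the system then moves to $y$ and incurs the cost $g(x,u,y)$. The discount factor is $\alpha\in[0,1)$.

A policy $\pi=\{\mu_0,\mu_1,\ldots\}$ prescribes the control $\mu_t(x)\in U(x)$ at time $t$ and state $x$. Let $z_t$ and $v_t$ be the state and control at time $t$ when $\pi$ is followed from $z_0=x$, and let $E_x^\pi$ denote the corresponding expectation. The cost of $\pi$ is the absolutely convergent series

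$$
J_\pi(x)=\sum_{t=0}^\infty \alpha^t\,E_x^\pi\big\{g(z_t,v_t,z_{t+1})\big\}. \tag{1.1}
$$

A policy is *optimal* if it minimizes this cost for every $x$. We identify a stationary policy $\{\mu,\mu,\ldots\}$ with the function $\mu$. Its *Q-factors* and *reduced costs* are

$$
Q_\mu(x,u)=\sum_{y=1}^n p_{xy}(u)\big(g(x,u,y)+\alpha J_\mu(y)\big),\qquad
D_\mu(x,u)=Q_\mu(x,u)-J_\mu(x). \tag{1.2}
$$

Separating the term $t=0$ in Eq. (1.1) and conditioning the other terms on $z_1$ gives $J_\mu(x)=Q_\mu\big(x,\mu(x)\big)$, that is,

$$
D_\mu\big(x,\mu(x)\big)=0,\qquad x=1,\ldots,n. \tag{1.3}
$$

This is all the background that we need.

## 2. The On-Line Algorithm and Its Convergence

The algorithm is given an initial state $x_0$ and a stationary policy $\mu^0$. At time $k$, it passes from $(x_k,\mu^k)$ to $(x_{k+1},\mu^{k+1})$ as follows.

1. If some $u\in U(x_k)$ has $D_{\mu^k}(x_k,u)<0$, let $u_k$ be any such control. Otherwise let $u_k=\mu^k(x_k)$.
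2. Set $\mu^{k+1}(x_k)=u_k$, and keep $\mu^{k+1}(x)=\mu^k(x)$ for $x\ne x_k$.
3. Apply $u_k$. Conditionally on the entire past, including $u_k$, the next state $x_{k+1}$ equals $y$ with probability $p_{x_ky}(u_k)$.

The choice in step 1 need not minimize the Q-factor, and it may be random and depend on the past. By Eq. (1.3), *the policy changes at time $k$ exactly when some control at $x_k$ has negative reduced cost.* We call a realization of the sequence $\{(x_k,\mu^k)\}$ a *run*.

We begin with the identity. It concerns fixed policies, and its trajectory $(z_t,v_t)$ is unrelated to the run.

> **Proposition 2.1:** For every policy $\pi$, stationary policy $\mu$, and state $x$,
> $$
> J_\pi(x)-J_\mu(x)=\sum_{t=0}^\infty\alpha^t\,E_x^\pi\big\{D_\mu(z_t,v_t)\big\}. \tag{2.1}
> $$

**Proof:** By Eq. (1.2) and conditioning on $(z_t,v_t)$,

$$
E_x^\pi\big\{D_\mu(z_t,v_t)\big\}=E_x^\pi\big\{g(z_t,v_t,z_{t+1})+\alpha J_\mu(z_{t+1})-J_\mu(z_t)\big\}.
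$$

Multiply by $\alpha^t$ and sum over $t$. The terms in $g$ add up to $J_\pi(x)$. The others telescope to $-J_\mu(x)$, since $J_\mu$ is bounded and $\alpha<1$. **Q.E.D.**

### *Finite Convergence, Local Optimality, and Invariance*

We use the notion of local optimality introduced in [Ber21].

> **Definition 2.1:** A stationary policy $\mu$ is *locally optimal over* a set of states $X$ if it is optimal for the restricted problem whose control set is $U(x)$ for $x\in X$ and $\{\mu(x)\}$ for $x\notin X$.

We can now prove the convergence theorem.

> **Proposition 2.2:** Let $\overline X$ be the set of states $x$ such that $x_k=x$ for infinitely many $k$.
>
> (a) On every run, there are an index $\overline k$ and a policy $\overline\mu$ such that $\mu^k=\overline\mu$ for all $k\ge\overline k$.
>
> (b) On every run, $\overline\mu$ is locally optimal over $\overline X$.
>
> (c) With probability one, $\overline X$ is invariant under $\overline\mu$, that is, $p_{xy}\big(\overline\mu(x)\big)=0$ whenever $x\in\overline X$ and $y\notin\overline X$.

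**Proof:** (a) Suppose that $\mu^{k+1}\ne\mu^k$, and take $\mu=\mu^k$ and $\pi=\mu^{k+1}$ in Eq. (2.1). The control used by $\pi$ has negative reduced cost at $x_k$ and, by Eq. (1.3), zero reduced cost at every other state. Hence all terms of the series are nonpositive, and for $x=x_k$ the first term is negative. Each change of policy therefore strictly lowers $\sum_x J_{\mu^k}(x)$. As there are finitely many stationary policies, there are finitely many changes.

(b) Each $z\in\overline X$ is visited after time $\overline k$ without causing a change, so $D_{\overline\mu}(z,u)\ge0$ for all $u\in U(z)$. At $z\notin\overline X$, the restricted problem allows only the control $\overline\mu(z)$, whose reduced cost is zero. Take $\mu=\overline\mu$ in Eq. (2.1), and let $\pi$ be any policy of the restricted problem. All terms of the series are nonnegative, so $J_\pi(x)\ge J_{\overline\mu}(x)$ for every $x$.

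(c) Fix a state $y$ and a time $m$. Let $\tau$ be the first time $k>m$ with $x_k=y$, or $\infty$ if there is none. For $k\ge m$, the event $\{\tau>k\}$ is determined at time $k$, so step 3 gives $P(\tau=k+1)=E\big\{\mathbf 1_{\{\tau>k\}}\,p_{x_ky}(u_k)\big\}$. Adding over $k\ge m$, we obtain

$$
E\Big\{\sum_{m\le k<\tau}p_{x_ky}(u_k)\Big\}=P(\tau<\infty)\le1. \tag{2.2}
$$

Thus, with probability one, the sum in braces is finite for all of the countably many pairs $(y,m)$. On such a run, let $x\in\overline X$ and $y\notin\overline X$, and choose $m$ later than all visits to $y$. Then $\tau=\infty$, and the sum contains the term $p_{xy}\big(\overline\mu(x)\big)$ infinitely many times. This term must be zero. **Q.E.D.**

The proof of (a) also gives the cost improvement property of [Ber21], Prop. 2.1: we have $J_{\mu^{k+1}}(x)\le J_{\mu^k}(x)$ for all $x$, strictly at $x_k$ when the policy changes. The proof of (b), together with Eq. (1.3), also gives the equation form of local optimality used there:

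$$
\min_{u\in U(x)}Q_{\overline\mu}(x,u)=J_{\overline\mu}(x),\qquad x\in\overline X.
$$

### *A Counterexample to Invariance on Every Run*

The qualification "with probability one" in part (c) is implicit in [Ber21], and it cannot be removed. Take two states with one control each, and let $p_{11}=p_{12}=1/2$ and $p_{22}=1$. The run that remains at state 1 forever has probability zero, although each of its transitions is possible. On this run $\overline X=\{1\}$, which is not invariant.

### *Global Optimality Under Exploration*

The same argument covers the exploration variant of [Ber21]. In this variant, the control of $\mu^k$ is also revised at a second, randomly drawn state, by the rule of step 1. Assume that for some fixed $\epsilon>0$, each state other than $x_k$ is drawn with conditional probability at least $\epsilon$, given the past.

The proof of (a) still applies, since the new policy has negative reduced cost where it differs from the old one and zero reduced cost elsewhere. The proof of (b) applies with $\overline X$ replaced by the set of states that are examined infinitely often. A given state escapes examination during $N$ specified consecutive stages with probability at most $(1-\epsilon)^N$, which tends to zero. Hence, with probability one, every state is examined infinitely often and $\overline\mu$ is optimal for the original problem.

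## 3. Concluding Remarks

Our proof keeps two observations of [Ber21]: strict improvement cannot continue forever among finitely many policies, and no improvement remains at a state visited after the last change. The simplification lies in the arguments needed to turn these observations into the theorem.

| Conclusion | Basis in [Ber21] | Basis here |
|---|---|---|
| Finite convergence | Monotonicity, contraction, and convergence of value iteration | The terms of Eq. (2.1) are $\le0$ |
| Local optimality | Bellman's equation for the optimal cost of the restricted problem, and uniqueness of its solution | The terms of Eq. (2.1) are $\ge0$ |
| Invariance | A recurrence property stated without proof | The probabilities added in Eq. (2.2) total at most 1 |

In particular, the optimal cost function never appears, and the existence of an optimal stationary policy is not assumed. The final policy is compared directly with each competitor. The proof of Prop. 2.1 is unchanged if $\pi$ is randomized or history-dependent, so local optimality holds against such policies as well.

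The invariance argument needs no analysis of the Markov chain associated with $\overline\mu$. Such an analysis would require some care, because $\overline\mu$ depends on the whole run and the time of the last change need not be a stopping time. Equation (2.2) holds for any rule that chooses controls on the basis of the past, and $\overline\mu$ and $\overline X$ enter only after the exceptional set of runs has been discarded.
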